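\documentclass[letterpaper,english]{revtex4}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Persistent Hierarchy in the Optimal Vertex Covers of the Hanoi Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solution landscape of vertex cover on the Hanoi networks HN3 and HN5, with $N=2^k+1$ sites, open boundaries and equal weight on all optimal covers, is determined with an exact renormalization group for two replicas. Simulations by Boettcher and Hartmann suggested that its hierarchical structure fades for large $N$, leaving one large set of solutions that resemble random vectors. We prove that this resemblance fails on both networks. The Hamming distance between two solutions has a standard deviation of order $N^\delta$ with $1/2<\delta<1$. The exponent is given by the leading eigenvalue of an explicit matrix; numerically, $\delta\approx0.618$ for HN3 and $\delta\approx0.723$ for HN5. For $k\to\infty$ at fixed parity, the centered and rescaled distances converge, and their limit determines every generation at the top of the hierarchy. The solutions on HN3 form one cluster under single-particle moves. On HN5, for steps of Hamming length at most $r$ with $2\le r\le\sqrt{N-1}/4$, they split into $e^{\Theta(N/r^2)}$ clusters, which we classify exactly.
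\end{abstract}
\maketitle

\section{Introduction}

We determine how the optimal vertex covers of the Hanoi networks HN3 and HN5~\cite{BGG,BCZ} are arranged in configuration space. A vertex cover is a set of vertices that meets every edge, and the complement of a smallest one is a densest packing of a hard-core lattice gas~\cite{WH}. On random graphs, simulations show that these solutions begin to cluster near the onset of replica symmetry breaking~\cite{Barthel}. The Hanoi networks are frustrated but planar, free of disorder and exactly renormalizable, so that such questions can be settled rigorously for them.

Boettcher and Hartmann~\cite{BH} found the optimal coverages, $5/8$ for HN3 and $2/3$ for HN5, and an extensive entropy. They then sampled solutions and clustered them by Hamming distance. The distance matrices showed nested blocks whose contrast faded with the size $N$, and the cophenetic correlation decayed, roughly as $N^{-0.68}$ for HN3. They concluded that a single large set of solutions, organized like random vectors, dominates in the thermodynamic limit.

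Here we establish how far this flattening goes. Distances per site do concentrate, but by a power of $N$ more slowly than for random vectors (Result~1). Their fluctuations are controlled by the highest levels of the network. Once the contrast of the distance matrix is normalized, the hierarchy therefore survives with infinitely many levels, all of which can be read off from distances (Result~2). Whether the solutions form one cluster depends on the network. They do for HN3 (Result~3), whereas for HN5 they split at every scale up to order $\sqrt N$ (Result~4).

Later work on this lattice gas has concerned its jamming under simulated annealing~\cite{Cheng}. For other recursive graphs there are exact counts of optimal solutions~\cite{Shan}, and phase transitions at finite activity have been excluded for a broad class of bounded degree~\cite{HP}. To our knowledge, the simulations of Ref.~\cite{BH} have remained the only description of the landscape on HN3 and HN5. Several of our tools come from elsewhere. The spectrum of the correlation matrix was proposed as a probe of pure states in Ref.~\cite{Sinova} and applied to vertex cover in Ref.~\cite{Barthel}. Second-moment thresholds and linear estimators on trees go back to Kesten and Stigum~\cite{KS,EKPS}, and power-law covariance spectra are known for sequences that mutate along a tree~\cite{Qin}. In those models the branching rule is an input. Here it has to be derived from the optimization problem, and it acts on the two branches by different matrices.

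In Sec.~\ref{sec:geo} we describe the networks in terms of nested blocks, and in Sec.~\ref{sec:branch} we generate their optimal covers by a branching process. Section~\ref{sec:RG} develops the renormalization group (RG) for two replicas, with the technical proofs placed in the Appendix. The clusters are classified in Sec.~\ref{sec:clusters}, and Sec.~\ref{sec:concl} concludes.

\section{Block Geometry of the Hanoi Networks\label{sec:geo}}

The sites $0,1,\ldots,2^k$, with $k\ge3$, are joined in sequence by a backbone. A \emph{block of height} $h$ is an interval $[2^hj,2^h(j+1)]$ of the backbone. The blocks form a binary tree, whose \emph{root} is the whole network and whose \emph{generation} $m$ consists of the blocks of height $k-m$. In a block we denote the left end, first quarter point, midpoint, third quarter point and right end by
\[
x,\quad a,\quad y,\quad b,\quad z,
\]
and we use the same letters for their occupation numbers. HN3 consists of the backbone and the edge $ab$ of every block of height $h\ge2$. HN5 has, in addition, the edge $xz$ of every block of height $h\ge1$, including the root. These are the graphs whose solutions are counted in Ref.~\cite{BH}.

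We call $x,y,z$ the \emph{terminals} of a block. Every other site of the block has all its neighbors inside the block.

\section{Optimal Covers as a Branching Process\label{sec:branch}}

We represent a cover by the packing $\sigma\in\{0,1\}^N$ of its uncovered sites, no two of which are adjacent. The \emph{state} of a block is the word $s=xyz$. A \emph{filling} is an occupation of its non-terminal sites that respects the hard-core constraint, given the state. It consists of an \emph{option} $ab\ne11$ and of fillings of the two halves, whose states are $xay$ and $ybz$. To identify the optimal fillings, we divide the sites into cliques, called \emph{cells}, each of which holds at most one particle.

For HN3, the cells are the triangles $\{4l+1,4l+2,4l+3\}$ and the pairs $\{a,b\}$ of the blocks of height at least 4. They partition the non-terminal sites of any block of height $h\ge3$. For $s\ne111$, let $\Omega_h(s)$ be the set of fillings with no empty cell. At $h=3$, these place two particles at
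\begin{equation}
(i,j)\in\{1,2,3\}\times\{5,6,7\},\qquad (i,j)\ne(2,6),
\label{eq:base}
\end{equation}
where $x=1$ excludes site 1, $y=1$ excludes sites 3 and 5, and $z=1$ excludes site 7. Such a pair exists exactly when $s\ne111$. By induction, the same criterion holds at every height, since $111$ is the only state for which both options $10$ and $01$ create a half in state $111$. We let $\Omega_h(111)$ consist of the fillings with exactly one empty cell. Counting particles, the optimal packings are those with root state $s=110$, $011$, $101$ or $111$ and a filling in $\Omega_k(s)$.

For HN5, the terminals form a triangle, so the states are $000$, $100$, $010$ and $001$. The cells are the triangles $\{a,y,b\}$ of the blocks of even height. Let $\Omega_h(s)$ be the set of fillings that, together with $s$, occupy every cell contained in the block. By induction from the empty filling at $h=1$, using Table~\ref{tab:rules}, all these sets are nonempty. The sites in no cell form one more clique, $\{0,2^k\}$ for even $k$ and $\{0,2^{k-1},2^k\}$ for odd $k$. The optimal packings are therefore those with root state $s=100$ or $001$, or also $010$ if $k$ is odd, and a filling in $\Omega_k(s)$.

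\begin{table}[h]
\caption{\label{tab:rules}Options $ab$ that occur in $\Omega_h(s)$. The states $001$ and $011$ follow by reflection.}
\begin{tabular}{|c|c|c|c|}
\hline
$s$ & HN3, $h\ge4$ & HN5, even $h$ & HN5, odd $h\ge3$\\
\hline
000 & 10, 01 & 10, 01 & 00, 10, 01\\
100 & 10, 01 & 01 & 00, 01\\
010 & 10, 01 & 00 & 00\\
101 & 10, 01 & -- & --\\
110 & 01 & -- & --\\
111 & 00, 10, 01 & -- & --\\
\hline
\end{tabular}
\end{table}

For both networks,
\begin{equation}
\Omega_h(xyz)=\bigsqcup_{ab}\ \Omega_{h-1}(xay)\times\Omega_{h-1}(ybz),
\label{eq:union}
\end{equation}
where $ab$ runs over the options in Table~\ref{tab:rules}. A uniformly random optimal packing can thus be generated from the root downward. Given their states, the blocks of one height choose their options independently, with probabilities proportional to the sizes of the products in Eq.~(\ref{eq:union}).

Appendix~A shows that these probabilities converge exponentially fast as $h\to\infty$ at fixed parity. In the limit, HN3 chooses $10$ and $01$ equally often in the states $000$, $010$, $101$ and $111$, and never chooses $00$. In state $100$ it chooses $01$ and $10$ with respective probabilities
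\begin{equation}
\alpha=2^{-2/3},\qquad\beta=1-\alpha .
\end{equation}
For HN5, let $\gamma$ and $\nu$ be the limiting probabilities of $a=0$ in the states $000$ and $001$. Then
\begin{equation}
(\gamma,\nu)=\left(\tfrac12,0\right)\ \text{ for even }h,\qquad
(\gamma,\nu)=\left(\sqrt3-1,\tfrac{3-\sqrt3}{2}\right)\ \text{ for odd }h .
\label{eq:gn}
\end{equation}
The limiting root state is $111$ for HN3, and $100$ or $001$ with equal probability for HN5. For either parity of $k$, these limits define a random labeling $\omega$ of the infinite binary tree by states. It is the limit in distribution of the top generations of a random solution.

\section{RG for Two Replicas\label{sec:RG}}

Let $\mathbf m_h(s)\in\mathbb R^{2^h}$, for $h\ge3$, be the vector of mean occupations in a block of height $h$ and state $s$. We omit the right end, so that the blocks of one height partition all sites except $2^k$. The mean overlap of two independent replicas of a block, in states $s$ and $t$, is
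\[
G_h(s,t)=\mathbf m_h(s)\cdot\mathbf m_h(t).
\]
Let $P_h$ and $Q_h$ be the stochastic matrices that lead from the state of a block to the state of its left and right half. Adding the overlaps in the two halves gives the exact linear recursion
\begin{equation}
G_h=P_hG_{h-1}P_h^T+Q_hG_{h-1}Q_h^T .
\label{eq:RG}
\end{equation}
Below, $c$ and $C$ are positive constants, independent of $k$ and $h$, which may change from line to line. The sign $\asymp$ means that the ratio of the two sides lies between such constants.

\subsection{Analysis of the Overlap Recursion}

A constant added to $G_h$ does not affect fluctuations. We therefore consider the space $V$ of functions on the states other than $111$, modulo constants. The limits $P$ and $Q$ of $P_h$ and $Q_h$ act on $V$, and $Q=JPJ$, where $J$ is the reflection. Appendix~B shows that the limiting recursion on $V$, taken from one even height to the next, has a simple dominant eigenvalue $\Lambda^2$, with $\Lambda>0$, and a positive definite eigenmatrix $\Gamma$. By uniqueness, $\Gamma$ is invariant under reflection, so it splits into an even part $\Gamma_+$ and an odd part $\Gamma_-$.

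The variance contributed by independent local fluctuations doubles in each RG step, whereas the variance due to the state of a block grows by $\Lambda^2$. We now show that $\Lambda^2>2$ for both networks.

\subsubsection{Analysis for HN3}

We use the four even and two odd coordinates
\[
f_{000}-f_{010},\quad \frac{f_{100}+f_{001}}2-f_{010},\quad f_{101}-f_{010},\quad\frac{f_{110}+f_{011}}2-f_{010};\qquad\frac{f_{100}-f_{001}}2,\quad\frac{f_{110}-f_{011}}2 .
\]
The probabilities of Sec.~\ref{sec:branch} give
\begin{equation}
P=\begin{pmatrix}\mathsf A&\mathsf B\\ \mathsf C&\mathsf D\end{pmatrix}
=\frac12\left(\begin{array}{cccc|cc}
1&-1&0&-1&1&1\\
\beta&-\beta&0&-\alpha&1+\alpha&1+\beta\\
0&0&0&0&2&2\\
0&-1&1&0&1&0\\ \hline
-\beta&\alpha&0&\beta&\alpha&\beta\\
0&0&1&-1&0&1
\end{array}\right),\qquad
\mathsf{CB}=\frac14\begin{pmatrix}\alpha+\alpha^2&\alpha-\beta^2\\1&2\end{pmatrix}.
\label{eq:P3}
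\end{equation}
There is no dependence on parity, so $\Gamma$ is also an eigenmatrix of a single step:
\begin{equation}
\Lambda\Gamma_+=2\left(\mathsf A\Gamma_+\mathsf A^T+\mathsf B\Gamma_-\mathsf B^T\right),\qquad
\Lambda\Gamma_-=2\left(\mathsf C\Gamma_+\mathsf C^T+\mathsf D\Gamma_-\mathsf D^T\right).
\label{eq:eig}
\end{equation}
In the positive semidefinite order, this implies $\Gamma_-\succeq\Phi(\Gamma_-)$, where
\[
\Phi(Y)=\frac2\Lambda\,\mathsf DY\mathsf D^T+\frac4{\Lambda^2}\,(\mathsf{CB})Y(\mathsf{CB})^T .
\]
Since $\Gamma_-$ is positive definite, the iterates of $\Phi$ on any positive semidefinite matrix stay bounded. Both $\mathsf D$ and $\mathsf{CB}$ have nonnegative entries, and $w=(1,3)^T$ satisfies $\mathsf Dw\ge\frac12w$ and $\mathsf{CB}w\ge\frac7{12}w$ entrywise. Iterating $\Phi$ on $ww^T$ therefore shows that
\begin{equation}
\frac1{2\Lambda}+\frac{49}{36\Lambda^2}\le1,\qquad\text{hence}\qquad\Lambda>1.44>\sqrt2 .
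\end{equation}
A numerical solution of Eqs.~(\ref{eq:eig}) gives $\Lambda\approx1.535$, with the entries $11$, $12$, $22$ of $\Gamma_-$ in the ratio $0.257:0.457:1$.

\subsubsection{Analysis for HN5}

In the coordinates $f_{000}-f_{010}$, $\frac12(f_{100}+f_{001})-f_{010}$ and $\frac12(f_{100}-f_{001})$, we have
\begin{equation}
P=\frac12\left(\begin{array}{cc|c}2\gamma&-2&2\\ \nu&-1&3\\ \hline-\nu&1&1\end{array}\right),
\label{eq:P5}
\end{equation}
with the alternating values of Eq.~(\ref{eq:gn}). Each step acts as on the right-hand sides of Eqs.~(\ref{eq:eig}). The odd step takes $\Gamma$ to a matrix with $\Gamma'_{22}\ge\frac92\Gamma_{33}$ and $\Gamma'_{33}\ge\frac12\Gamma_{33}$. The even step then gives $\Lambda^2\Gamma_{33}=\frac12(\Gamma'_{22}+\Gamma'_{33})$, so that
\begin{equation}
\Lambda^2\ge\frac52 .
\end{equation}
Numerically, $\Lambda^2\approx2.724$, with $\Gamma_{11}:\Gamma_{12}:\Gamma_{22}:\Gamma_{33}\approx2.007:1.910:2.063:1$.

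\subsection{Correlation Spectrum and Distance Fluctuations\label{sub:spec}}

We define
\begin{equation}
\delta=\log_2\Lambda>\tfrac12,\qquad\delta_{\rm HN3}\approx0.618,\qquad\delta_{\rm HN5}\approx0.723 .
\end{equation}
The decimal values play no part in the proofs. Appendix~B passes from the limiting recursion to the exact one, Eq.~(\ref{eq:RG}), and establishes two properties:
\begin{itemize}
\item[(a)] For all $s,t$, the quantity $\Lambda^{-h}[G_h(s,t)-G_h(000,000)]$ converges as $h\to\infty$ at fixed parity. In particular, $|\mathbf m_h(s)-\mathbf m_h(t)|^2\le C\Lambda^h$.
\item[(b)] For large $h$, we have $|\sum_sw_s\mathbf m_h(s)|^2\ge c\Lambda^h\sum_sw_s^2$ whenever $\sum_sw_s=0$, with all sums taken over $s\neq111$.
\end{itemize}
Let $\sigma$ and $\tau$ be independent, uniformly random optimal packings, and let $H=H(\sigma,\tau)$ be their Hamming distance. Let $\chi_1\ge\chi_2\ge\ldots$ be the eigenvalues of the covariance matrix $\mathcal C$ of $\sigma$.

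\medskip\noindent\textbf{Result 1.} \emph{For HN3 and HN5 we have $1/2<\delta<1$ and, for all large $k$,}
\begin{equation}
\chi_j\asymp(N/j)^\delta\quad(1\le j\le cN),\qquad\operatorname{Var}H\asymp N^{2\delta}.
\label{eq:main}
\end{equation}

For random vectors with independent bits, by comparison, all $\chi_j$ are bounded and $\operatorname{Var}H=O(N)$.

To prove Eq.~(\ref{eq:main}), we reveal the root state, then the options one height at a time, and finally the fillings at height 3. The option of a block $I$ of height $h\ge4$ changes the conditional mean of $\sigma$ by a vector $\xi_I$ supported on $I$. On either half of $I$, this vector is an average of differences $\mathbf m_{h-1}(s)-\mathbf m_{h-1}(t)$. It thus lies in a fixed space of dimension at most 14, and $|\xi_I|^2\le C\Lambda^h$ by (a). The $\xi_I$ are martingale increments, conditionally independent at equal height. Hence
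\begin{equation}
\mathcal C=\mathcal C_{\rm root}+\sum_{h=3}^k\mathcal C_h,\qquad
\mathcal C_h=\bigoplus_{I\text{ of height }h}\mathbb E\,\xi_I\xi_I^T\quad(h\ge4).
\label{eq:decomp}
\end{equation}
All terms are positive semidefinite. The remainder $\mathcal C_3$ has bounded norm, and $\mathcal C_{\rm root}$, which also accounts for site $2^k$, has rank at most 8 and norm at most $C\Lambda^k$.

The terms of height at most $h$ have total norm at most $C\Lambda^h$, and the others have total rank at most $22\cdot2^{k-h}$. Thus $\chi_1\le C\Lambda^k$, and $\chi_j\le C\Lambda^h$ for $j>22\cdot2^{k-h}$. This is the upper bound on $\chi_j$. The same decomposition shows that the covariance matrix of a block of height $h$ in any given state has norm at most $C\Lambda^h$.

For the lower bound, call a state \emph{free} at a given height if it differs from $111$ and has more than one option. In a free state, two options have probability at least $c$ and give different states, neither of them $111$, to one of the halves. By (b), the conditional covariance of $\xi_I$ then has norm at least $c\Lambda^h$. Table~\ref{tab:rules} shows that, in every solution, a block of large height is free or has a free half or a free quarter. So some fixed one of these seven blocks is in some fixed free state with probability at least $1/56$. Each of the $2^{k-h}$ diagonal blocks of $\mathcal C_h+\mathcal C_{h-1}+\mathcal C_{h-2}$ therefore has norm at least $c\Lambda^h$. It follows that $\chi_{2^{k-h}}\ge c\Lambda^h$ for all large $h\le k$, as required. The bound $\sum_j\chi_j\le N/4$ now forces $\delta<1$.

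All optimal packings have equally many particles, so $H=\text{const}-2\sigma\cdot\tau$. With $\bar\sigma=\mathbb E\sigma$,
\begin{equation}
\operatorname{Var}(\sigma\cdot\tau)=\operatorname{tr}\mathcal C^2+2\bar\sigma^T\mathcal C\bar\sigma\ge\chi_1^2\ge cN^{2\delta}.
\end{equation}
For the converse, let $v_h$ be the largest variance of the overlap within a block of height $h$, given its states in the two replicas. Conditioning on both options and using (a) gives $v_h\le2v_{h-1}+C\Lambda^{2h}$. Since $\Lambda^2>2$, we obtain $v_h\le C\Lambda^{2h}$. Let $H_m$ be the conditional mean of $H$, given the states $s_I$ and $t_I$ of both replicas down to generation $m$. Then
\begin{equation}
H_m=\text{const}-2\!\!\sum_{I\text{ in generation }m}\!\!G_{k-m}(s_I,t_I)-2\sigma_{2^k}\tau_{2^k},\qquad
\mathbb E(H-H_m)^2\le4\cdot2^mv_{k-m}\le C\left(\frac2{\Lambda^2}\right)^m\Lambda^{2k}.
\label{eq:top}
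\end{equation}
The case $m=0$, together with (a), gives $\operatorname{Var}H\le C\Lambda^{2k}$ and completes the proof.

\subsection{Limit of the Distance Matrix}

By Eq.~(\ref{eq:top}), a bounded number of sites at the top of the network explains an arbitrarily large fraction of the variance of $H$. Conversely, the distances retain all the information in these sites.

\medskip\noindent\textbf{Result 2.} \emph{For HN3 and HN5, let $k\to\infty$ at fixed parity. There is a symmetric, square-integrable kernel $W$ such that, for any fixed number of independent random solutions $\sigma^{(i)}$,}
\begin{equation}
\left\{2^{-\delta k}\left[H(\sigma^{(i)},\sigma^{(j)})-\mathbb EH\right]\right\}_{i<j}\ \longrightarrow\ \left\{W(\omega^{(i)},\omega^{(j)})\right\}_{i<j}
\label{eq:limit}
\end{equation}
\emph{in distribution, jointly with the top generations. Here the $\omega^{(i)}$ are independent copies of $\omega$. Almost surely, the function $W(\omega,\cdot)$ determines the entire infinite labeling $\omega$.}
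\medskip

For fixed $m$, the first $m$ generations take finitely many values, with converging probabilities. By (a) and Eq.~(\ref{eq:top}), $\Lambda^{-k}(H_m-\mathbb EH)$ converges to a function $W_m$ of these generations. The $W_m$ inherit the martingale property and the bound $\mathbb E(W_n-W_m)^2\le C(2/\Lambda^2)^m$ for $n>m$. They therefore converge in $L^2$ to a kernel $W$. Since the error in Eq.~(\ref{eq:top}), divided by $\Lambda^{2k}$, is small uniformly in $k$, Eq.~(\ref{eq:limit}) follows.

For the last assertion, fix a terminal $v$ of a block in a fixed generation, and write $\omega_v$ for its occupation in $\omega$. For every $\epsilon>0$ and all large $k$, Appendix~C constructs a vector $\phi\in\mathbb R^N$ with
\begin{equation}
\operatorname{Var}(\sigma_v-\phi\cdot\sigma)\le\epsilon^2,\qquad|\phi|^2\le C_{v,\epsilon}\Lambda^{-k}.
\label{eq:est}
\end{equation}
Any centered observable $F$ satisfies
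\begin{equation}
\mathbb E[F(\sigma)F(\tau)H]=-2\,\big|\mathbb E[F(\sigma)\sigma]\big|^2,\qquad
\big|\mathbb E[F(\sigma)\sigma_v]\big|\le|\phi|\,\big|\mathbb E[F(\sigma)\sigma]\big|+\epsilon\|F\|_2 .
\label{eq:FF}
\end{equation}
We apply this to a function of finitely many generations, centered at each $k$, and let $k\to\infty$. The result is
\begin{equation}
\big|\mathbb E[F(\omega)\omega_v]\big|\le C_{v,\epsilon}\,\big|\mathbb E[F(\omega)F(\omega')W(\omega,\omega')]\big|^{1/2}+\epsilon\|F\|_2 ,
\label{eq:dual}
\end{equation}
which extends by density to all centered $F\in L^2$.

Write $(Wg)(\omega)=\mathbb E_{\omega'}[W(\omega,\omega')g(\omega')]$. If $F$ is orthogonal to the constants and to all functions $Wg$, the first term on the right of Eq.~(\ref{eq:dual}) vanishes, so $F$ is orthogonal to $\omega_v$. Hence $\omega_v$ is an $L^2$ limit, and along a subsequence an almost sure limit, of functions $\text{const}+Wg$. Each of these is determined by $W(\omega,\cdot)$. There are only countably many $v$, so Result~2 follows.

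Equation~(\ref{eq:dual}) also bears on the cophenetic test of Ref.~\cite{BH}. Take $v=2^{k-2}$ for HN3 and $v=0$ for HN5, so that $F=2\omega_v-1$ is centered. Divide the solutions into two groups according to $\sigma_v$, with dendrogram distance $d_c=0$ within a group and $d_c=1$ between the groups. Then $\Lambda^{-k}\operatorname{Cov}(H,d_c)$ tends to $-\frac12\mathbb E[F(\omega)F(\omega')W]$. This number is nonnegative by Eq.~(\ref{eq:FF}) and nonzero by Eq.~(\ref{eq:dual}). With Result~1,
\begin{equation}
\liminf_{k\to\infty}\frac{\operatorname{Cov}(H,d_c)}{\sqrt{\operatorname{Var}H\,\operatorname{Var}d_c}}>0 .
\end{equation}
Even this simplest dendrogram remains correlated with the true distances. Yet the plain covariance of $H/N$ with $d_c$ tends to zero. The cophenetic quantity defined in Ref.~\cite{BH} is likewise an unnormalized covariance, so its decay does not imply a loss of structure.

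\section{Clusters of Optimal Covers\label{sec:clusters}}

Join two optimal packings if their Hamming distance is at most $r$, and call the connected components \emph{$r$-clusters}. The case $r=2$, the move of one particle, is the notion used in Ref.~\cite{Barthel}. We use the same terminology for fillings. In the inductions below, each product in Eq.~(\ref{eq:union}) is connected because its factors are, so only different options need to be linked.

\subsection{Results for HN3}

\noindent\textbf{Result 3.} \emph{For every $k\ge3$, the optimal covers of HN3 form a single 2-cluster.}
\medskip

We show by induction that every $\Omega_h(s)$ is connected. For $h=3$ this follows from Eq.~(\ref{eq:base}) and from $\Omega_3(111)=\{\{2\},\{6\}\}$. Let $h\ge4$, and suppose that $s\ne111$ allows both options. Choose the fillings of the halves from $\Omega_{h-1}(x1y)\times\Omega_{h-1}(y1z)$. They are valid under either option, so the particle at $a$ can move to $b$.

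To treat $111$, we note that each $\Omega_h(101)$ contains a filling in which $y$ has exactly one occupied neighbor. For $h=3$, take $(i,j)=(2,5)$. For $h\ge4$, take the option $10$ and a right filling from $\Omega_{h-1}(101)\subset\Omega_{h-1}(001)$. The right neighbor of $y$ is then empty. The left one is occupied, since state $111$ admits no filling without an empty cell. Moving that particle onto $y$ produces state $111$ with a filling in $\Omega_h(111)$. Applied to either half of a block in state $111$, this move links the option $00$ to $10$ and to $01$, which completes the induction.

The same move links the root states $101$ and $111$. In root state $110$, site $2^k-1$ is always occupied, for the reason just given, and its particle can move to $2^k$. This links $110$, and by reflection $011$, to $111$.

\subsection{Results for HN5}

Call the midpoint of a block of height $2n$ a \emph{pivot of rank} $n$. We add one \emph{top pivot} of rank $\lfloor k/2\rfloor+1$, namely site $0$ for even $k$ and site $2^{k-1}$ for odd $k$.

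\medskip\noindent\textbf{Result 4.} \emph{Let $n\ge1$ and $2^n\le r<2^{n+1}$. Two optimal covers of HN5 belong to the same $r$-cluster if and only if they agree on all pivots of rank greater than $n$. In particular, there is a single $r$-cluster exactly when $r\ge2^{\lfloor k/2\rfloor+1}$. For $2\le r\le\sqrt{N-1}/4$, the number of $r$-clusters is $e^{\Theta(N/r^2)}$, and none contains more than a fraction}
\begin{equation}
(2/3)^{(N-1)/(16r^2)}
\label{eq:weight}
\end{equation}
\emph{of the solutions.}
\medskip

We first determine the cost of changing a pivot. In a block of height $2l$ with ends $(1,0)$ or $(0,1)$, the sites $x,a,y,b,z$ must read $10010$ or $01001$, respectively. Let $\Delta_l$ be the least distance between fillings of these two kinds, with $\Delta_0=0$. They differ at $a$ and $b$. In the first and the last quarter, the ends are again $(1,0)$ in one filling and $(0,1)$ in the other. In each remaining quarter, one filling has both ends empty and can copy the other. With this choice all quarters have empty midpoints, so they can be combined freely. Hence
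\begin{equation}
\Delta_l=2+2\Delta_{l-1}=2^{l+1}-2 .
\end{equation}

Suppose that a pivot $y$ of rank $l$ is occupied in one solution and empty in another. In the latter, say, $a$ is occupied. The quarter between $a$ and $y$ changes its ends from $(0,1)$ to $(1,0)$, so the distance is at least $2+\Delta_{l-1}=2^l$. Between the patterns $00100$ and $01000$ this value is attained, by copying in the other three quarters. In the same way, changing the top pivot costs at least $2+\Delta_{\lfloor k/2\rfloor}=2^{\lfloor k/2\rfloor+1}$. For even $k$, this is attained between the root states $100$ and $001$. For odd $k$, it is attained between $010$ and either of the other two. Pivots of rank greater than $n$ are therefore constant on every $r$-cluster.

Conversely, prescribe the values of these pivots. We show by induction on $h$ that the fillings in $\Omega_h(s)$ that obey the prescription are connected, if any exist. The case $h=1$ is trivial.
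\begin{itemize}
\item For even $h$, only state $000$ has two options. If both can obey the prescription, each half has such a filling in $\Omega_{h-1}(010)\subset\Omega_{h-1}(000)$. With these two fillings, the particle at $a$ can move to $b$.
\item For odd $h=2l+1$, the sites $a$ and $b$ are pivots of rank $l$. If $l>n$, the option is prescribed. If $l\le n$, nothing in the filling is prescribed, and the step of length $2^l\le r$ found above links the options $10$ and $01$, where available, to $00$.
\end{itemize}
It remains to link the root states. If the top pivot has rank at most $n$, nothing is prescribed and we use the steps found above. Otherwise, two root states can occur only for odd $k$, and they are $100$ and $001$. Combine the filling of the left half of a solution in state $100$ with that of the right half of a solution in state $001$, setting $a=b=0$. The outcome obeys the prescription and is valid in both root states, so one particle move links them. This proves the classification.

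There are at most $1+2^k4^{-n}/3$ pivots of rank greater than $n$, which gives the upper bound on the number of clusters. For $r\le\sqrt{N-1}/4$ we have $2n+4\le k$. Condition on the states of all blocks of height $2n+3$. Two sibling blocks cannot both be in state $010$, so at least $2^{k-2n-4}$ of these blocks are in other states. They choose their options, and thereby pivots of rank $n+1$, independently. By Appendix~A, none of their options has probability above $2/3$. This proves Eq.~(\ref{eq:weight}), and with it the lower bound on the number of clusters.

\section{Conclusions\label{sec:concl}}

We have shown that the hierarchy observed among the optimal covers of small Hanoi networks persists at all sizes. The contrast of the distances per site decays as $N^{\delta-1}$, more slowly than the $N^{-1/2}$ of random vectors, and what remains after rescaling encodes infinitely many levels. This statistical structure does not require gaps in the solution space, since HN3 has none. HN5 has gaps on all scales up to order $\sqrt N$, and Result~4 gives its complete single-linkage dendrogram.

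Result~1 also limits local sampling on HN3. Consider any dynamics on the optimal packings that is reversible for the uniform measure, moves one particle at a time, and changes each site at a bounded rate. If $\phi$ is a leading unit eigenvector of $\mathcal C$, the observable $\phi\cdot\sigma$ has variance $\chi_1$ and a bounded Dirichlet form. By the usual variational bound, the relaxation time is at least $cN^\delta$.

For HN3, the variance of $H/N$ decays with the exponent $2-2\delta\approx0.76$, not far from the value $0.68$ fitted in Ref.~\cite{BH}. We have not analyzed the Ward algorithm used there, and we leave open whether the two exponents coincide asymptotically. It would also be interesting to follow the crossover of Eq.~(\ref{eq:main}) at large but finite chemical potential.

\section*{Appendix}

\subsection*{A. Convergence of the Branching Probabilities}

Write $Z_s=|\Omega_h(s)|$, and mark the next height by a prime. For HN3, Eq.~(\ref{eq:union}) gives
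\begin{align*}
Z'_{000}&=2Z_{000}Z_{010},&Z'_{100}&=Z_{110}Z_{000}+Z_{100}Z_{010},&Z'_{010}&=Z'_{101}=2Z_{110}Z_{100},\\
Z'_{110}&=Z_{101}Z_{110},&Z'_{111}&=Z_{101}^2+2Z_{101}Z_{111},
\end{align*}
starting from $(Z_{000},Z_{100},Z_{010},Z_{101},Z_{110},Z_{111})=(8,5,3,3,1,2)$ at $h=3$. The two equations of the second line appear in Ref.~\cite{BH}, and the totals $7$, $37$, $718$, $193284$ agree with those listed there.

Put $p=Z_{110}Z_{000}/(Z_{100}Z_{010})$ and $q=Z_{000}Z_{010}/Z_{100}^2$. State $100$ chooses $01$ with probability $1/(1+p)$, and
\[
p'=\frac q{1+p},\qquad q'=\frac{4p}{(1+p)^2},\qquad(p_3,q_3)=\left(\frac8{15},\frac{24}{25}\right).
\]
These are the recursions of Ref.~\cite{BH} for $\kappa=1/p$ and $\lambda=1/q$. They preserve the rectangle $[\frac12,\frac23]\times[\frac89,\frac{24}{25}]$, which contains the fixed point with $(1+p^*)^3=4$. On this rectangle, the mean value theorem gives $\varepsilon_{h+1}\le\frac25\varepsilon_h+\frac13\varepsilon_{h-1}$ for $\varepsilon_h=|\ln(p_h/p^*)|$. Thus $1/(1+p)\to\alpha$ exponentially fast.

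The ratio $Z_{111}/Z_{110}$ at least doubles in each step, while $Z_{101}/Z_{110}$ is multiplied by $1+p\le\frac53$ in two steps. So $Z_{110}/Z_{111}$ and $Z_{101}/Z_{111}$ vanish exponentially fast. This gives the limiting root state and removes the option $00$. The remaining probabilities are fixed by reflection symmetry.

For HN5, all counts equal 1 at $h=1$, and
\[
(Z'_{000},Z'_{100},Z'_{010})=\begin{cases}
\left(2Z_{000}Z_{010},\ Z_{100}Z_{010},\ Z_{100}^2\right),&\text{new height even},\\
\left(Z_{000}^2+2Z_{000}Z_{010},\ Z_{100}(Z_{000}+Z_{010}),\ Z_{100}^2\right),&\text{new height odd}.
\end{cases}
\]
The totals $7$, $6$, $159$, $1350$ for $k=3,\ldots,6$ again agree with Ref.~\cite{BH}. At even heights, $u=Z_{010}/Z_{000}$ obeys
\[
u_{h+2}=\frac{(1+u_h)^2}{2(1+2u_h)},\qquad u_2=\frac12,
\]
which is the recursion given there for $\eta=1/(2u)$. The map preserves $[\frac12,\frac23]$ and has slope between $0$ and $\frac14$ on it, so $u\to1/\sqrt3$ exponentially fast. At the next odd height, the option $00$ has relative weight 1 and any other available option has weight $u$. This gives Eq.~(\ref{eq:gn}). It also bounds the probability of each option by $2/3$ in the states other than $010$. Finally, from one odd height to the next, $Z_{010}/Z_{100}$ is multiplied by $u/(1+u)\le\frac25$, so the root state $010$ disappears in the limit.

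\subsection*{B. The Dominant Eigenvalue}

Let $\mathcal T$ be the limit of two steps of Eq.~(\ref{eq:RG}), from one even height to the next. It has the form $\mathcal T(Y)=\sum_LLYL^T$. The sum runs over the four products $L=L_eL_o$, where $L_e$ is $P$ or $Q$ at even height and $L_o$ is $P$ or $Q$ at odd height.

We use the Perron--Frobenius theorem for cones~\cite{Vandergraft} in the following form. Suppose that a linear map on symmetric matrices preserves positive semidefiniteness, and that one of its powers sends every nonzero positive semidefinite matrix to a positive definite one. Then its spectral radius is an algebraically simple eigenvalue, exceeds the modulus of all other eigenvalues, and has a positive definite eigenmatrix. For $\mathcal T$ on $V$, the hypothesis holds if the products of some fixed length in the $L$ span all operators on $V$, because the images of any nonzero vector under these products then span $V$. This criterion is familiar from quantum channels~\cite{Sanz}.

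Regard $x$ and $y$ as functions of the state, so that $Px=x$ and $Qx=y$. Repeated descent into the left half defines a Markov chain that conserves $x$ and has one closed, aperiodic class for each value of $x$. The classes are $\{100,110,101\}$ and $\{011\}$ for HN3. For double steps on HN5, they are $\{100\}$ and $\{001\}$. The powers of this chain therefore converge on $V$ to the rank-one operator $f\mapsto\ell(f)\,x$, where $\ell$ is the difference of the two stationary distributions.

It now suffices to check that (i) the images of $x$ under all products span $V$, and (ii) the images of $\ell$ span the dual space. Indeed, choose products that yield bases in (i) and (ii), and insert a long left descent between each pair, adjusting it so that the total lengths agree. The resulting operators converge to a basis of all operators on $V$, so they eventually form a basis themselves.

\emph{HN3.} Here we may use single steps $P$ and $Q$, since the argument applies to every large total length. A subspace invariant under $P$, $Q$ and $J$ splits into an even and an odd part, which the four blocks of Eq.~(\ref{eq:P3}) respect. Its odd part is invariant under $\mathsf D$ and $\mathsf{CB}$. Neither eigenvector $(1,0)^T$, $(1,1)^T$ of $\mathsf D$ is an eigenvector of $\mathsf{CB}$, so the odd part is either zero or the whole odd space.

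The invariant subspace generated by $y=Qx=-(1,1,1,0;0,0)$ is of this kind, and it contains $\mathsf Cy\ne0$. It thus contains all odd vectors. Its even part contains $y$, both columns of $\mathsf B$, and the second column of $\mathsf{AB}$. These are proportional to
\[
(1,1,1,0),\quad(1,1+\alpha,2,1),\quad(1,1+\beta,2,0),\quad(-\beta,-\beta^2,0,\alpha),
\]
whose determinant has modulus $(\alpha-\beta)^2\ne0$. This proves (i).

An invariant subspace on which $\ell$ does not vanish contains $x$, so every proper invariant subspace lies in $\ker\ell$. If $U$ is one, so is $JU$, and hence $U+JU\subset\ker\ell$. Since $\ell$ does not vanish on the whole odd space, $U+JU$ is purely even and lies in $\ker\mathsf C\cap\ker\mathsf{CA}$. Up to factors, the rows of $\mathsf C$ and $\mathsf{CA}$ are
\[
(-\beta,\alpha,0,\beta),\quad(0,0,1,-1),\quad(-\beta^2,-\alpha\beta,\beta,\beta-\alpha^2),\quad(0,1,-1,0).
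\]
A vector $e$ in their common kernel has $\beta e_1=e_2=e_3=e_4$ and $(\beta-\alpha)e_2=0$, so it vanishes. Thus $U=0$. The common kernel of the images of $\ell$ is a proper invariant subspace, which proves (ii).

\emph{HN5.} The images $Lx$ include $\frac12(0,1,1)$ and $\frac12(1,1,\pm1)$, which proves (i). For (ii), we have $\ell=(0,0,2)$. By linearity, either factor of $L$ may be replaced by the block-diagonal part $(P+Q)/2$ or the off-diagonal part $(P-Q)/2$ of Eq.~(\ref{eq:P5}). Let $\gamma$ and $\nu$ have their odd values. Multiplying $\ell$ by the even diagonal part and the odd off-diagonal part gives a nonzero multiple of $(-\nu,1,0)$. Multiplying this row by both diagonal parts gives $\frac14(-\nu+2\nu(\nu-\gamma),1,0)$. Since $0\ne\nu\ne\gamma$, the three rows are independent.

This establishes the eigenvalue $\Lambda^2$ and the eigenmatrix $\Gamma$, from which Sec.~\ref{sec:RG} derives $\Lambda^2>2$. We turn to properties (a) and (b).

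For (a), consider $\mathcal T$ on symmetric matrices indexed by all states, modulo the constant matrix. Both $P$ and $Q$ fix the constant function. For HN3, both multiply the indicator of $111$ by $\frac12$. Hence $\mathcal T$ is block triangular. Besides its action on $V$ analyzed above, its diagonal blocks are $M=\sum_LL$ acting on $V$ and, for HN3, also $M/4$, $1$ and $1/4$. For HN3, $M=(P+Q)^2$, and $P+Q$ has the characteristic polynomial
\[
\lambda(\lambda-1)^2(\lambda-\alpha)(\lambda^2+\beta\lambda+\beta-\alpha).
\]
For HN5, $M$ has the eigenvalues $1$, $1$ and $2(\gamma-\nu)$, with the odd values of $\gamma$ and $\nu$. In both cases its spectral radius is 1. So $\Lambda^2$ remains simple and dominant, and the powers of $\mathcal T/\Lambda^2$ converge.

Choose a norm in which $\mathcal T/\Lambda^2$ has norm 1. By Appendix~A, the exact double step at height $h$ differs from $\mathcal T$ by $O(\theta^h)$ for some $\theta<1$. The normalized products of exact double steps are therefore bounded, and those starting at height $h$ differ from the corresponding powers of $\mathcal T/\Lambda^2$ by $O(\theta^h)$, uniformly in their length. Thus $\Lambda^{-h}G_h$, modulo constants, is a Cauchy sequence along even $h$. One further step gives the odd heights.

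For (b), we work on $V$ and fix $n$ such that $\mathcal T^n$ sends nonzero positive semidefinite matrices to positive definite ones. By compactness, $\mathcal T^n(Y)\succeq c\,(\operatorname{tr}Y)\,\mathrm{Id}$ for all $Y\succeq0$. The $2n$ exact steps starting at an even height $h$ thus send $Y$ to a matrix $\succeq(1-C\theta^h)\mathcal T^n(Y)$. Start from a large even $h_0$, and note that $G_{h_0}\succeq xx^T\ne0$ because of the left end site. The factors $1-C\theta^h$ have a positive product, so $G_h\succeq c\Lambda^h\Gamma$ for $h=h_0+2n,h_0+4n,\ldots$

The intermediate heights follow from $G_h\succeq P_hG_{h-1}P_h^T$, once we know that $P$ is invertible. Let $Pf=0$ on the states other than $111$. For HN3, this gives $f_{011}=f_{101}=f_{001}=0$, $f_{110}=-f_{100}$, $f_{000}=-f_{010}$ and $(\alpha-\beta)f_{100}=(\alpha-\beta)f_{010}=0$. For HN5, it gives $f_{100}=f_{001}=0$ and two equations for $f_{000}$ and $f_{010}$ with determinant $\gamma-\nu\ne0$. In both cases $f=0$.

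\subsection*{C. Reading a Top Site from the Bulk}

We construct the vector $\phi$ of Eq.~(\ref{eq:est}). By reflection, we may assume that $v$ is the left end of a block $I_0$ in a fixed generation. Let $I_{i+1}$ be the left half of $I_i$, and let $R_i$ be its right half. Write $h_i$ for the height of $I_i$. We use $i=0,\ldots,T-1$, with $T$ fixed and $k$ large.

Since $Q=JPJ$ is invertible, there are uniformly bounded functions $f_i$ with $Q_{h_i}f_i=x$ on the states other than $111$. By (b), the linear map that sends a vector $\phi_i$ on $R_i$ to the function $s\mapsto\phi_i\cdot\mathbf m_{h_i-1}(s)$ is onto $V$, with all singular values at least $c\Lambda^{h_i/2}$. We can therefore choose $\phi_i$, with $|\phi_i|^2\le C\Lambda^{-h_i}$, and a constant $c_i$ such that
\[
\psi_i=\phi_i\cdot\sigma-c_i
\]
has conditional mean $f_i(s)$ whenever $R_i$ is in a state $s\ne111$. By (a) and the covariance bound of Sec.~\ref{sub:spec}, the conditional second moment of $\psi_i$ is at most $C$ in every state of $R_i$, including $111$. This constant does not depend on $T$.

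Let $\mathcal F_i$ record all sites except the non-terminal sites of $I_i$. It determines $\sigma_v$ and $\psi_0,\ldots,\psi_{i-1}$. By the choice of $f_i$,
\[
\mathbb E[\psi_i\mid\mathcal F_i]=\sigma_v
\]
unless $I_i$ is in state $111$. That state arises only from a parent in state $111$ and passes to the left half with probability at most $\frac12$, so the exception has probability at most $2^{-i}$. Hence $\psi_i-\sigma_v$ is a martingale difference of bounded variance plus an error of $L^2$ norm at most $C2^{-i/2}$. It follows that
\[
\Big\|\frac1T\sum_{i<T}\psi_i-\sigma_v\Big\|_2\le\frac C{\sqrt T}.
\]
For $T\ge(C/\epsilon)^2$, the vector $\phi=T^{-1}\sum_i\phi_i$ satisfies the first bound in Eq.~(\ref{eq:est}). It satisfies the second because $k-h_i$ is bounded in terms of $v$ and $T$.

\end{document}
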